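# One Dimension per Neuron: How Small Can the Attractor of SGD Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuci, Korkmaz, Şimşekli and Birdal (2026) bound the generalization gap of SGD by the *sharpness dimension* of its pullback attractor, in place of the parameter count $d$. We determine how small this dimension can be for deep networks. Consider a tanh network with $L\ge2$ hidden layers of width $m$, trained at any learning rate with sufficiently small weight decay. Under a coherence condition on the minibatches, which generic data satisfy in the full-batch case, the Hausdorff dimension of the attractor is at least any prescribed fraction, below one, of the number $Lm$ of neurons. The same bound holds for the sharpness dimension and for the metric entropy at a width-independent scale. In the maximal-update scaling all three quantities are also $O(m)$, so their exact order is $\sqrt d$. Yet in that scaling the worst-case generalization gap on the attractor is $O(n^{-1/2})$ uniformly in the width. No better estimate of the attractor's dimension or covering numbers can recover this rate.

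## 1 Introduction

Neural networks are commonly trained with learning rates at which the iterates oscillate instead of converging (Cohen et al., 2021). Tuci et al. (2026) propose to study this regime through the pullback attractor $\mathcal A(\omega)$ of SGD. They define its sharpness dimension $\dim_{\mathrm S}\mathcal A$ from the singular values of the one-step Jacobian. Under regularity assumptions, they bound the box dimension of the attractor by $\dim_{\mathrm S}\mathcal A$ and obtain a generalization bound with complexity term
$$
\sqrt{\dim_{\mathrm S}\mathcal A\cdot\log(1/\delta)/n}.
$$

To account for overparameterized learning, the dimension must be small compared with the sample size $n$, even for very wide networks. One could try to lower it by using multi-step Lyapunov exponents, the true fractal dimension, or covering numbers at a well-chosen scale. This leads to our question:

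*How small can the attractor of a wide network be, whichever of these quantities measures it?*

**Contributions.**

- **One dimension per neuron.** The attractor has a Lipschitz image containing a cube whose dimension is almost the number of hidden neurons (Theorem 4.2). The constant one cannot be increased in general (Proposition 4.4).
- **A matching upper bound.** In the maximal-update scaling, the sharpness dimension is $O(m)$ and the metric entropy is $O(m\log(1/\delta))$, for all data (Theorem 4.3).
- **Trained networks.** If some narrow network has a trapping region that excludes zero, then the dimension is of order $m$ already among the wide networks that make nearly the same predictions (Theorem 4.6).
- **A limit on the method.** For $m\le n$, bounds obtained by covering the attractor in parameter space lose a factor of order at least $\sqrt m$ against the true gap (Corollary 4.7).

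The lower bounds rest on one observation. A dead neuron stays dead, and a copy of another neuron stays a copy. Interpolating each of $Q$ neurons between these two states gives a $Q$-dimensional cube of initializations. However much training folds this cube, its opposite faces stay apart as long as the copied neuron is alive. The Poincaré–Miranda theorem then prevents the cube from losing dimension.

## 2 Related Work

**Fractal generalization bounds.** Şimşekli et al. (2020), Birdal et al. (2021) and Dupuis et al. (2024) bound generalization through dimensions or covering numbers of sets visited by the optimizer. Camuto et al. (2021) give upper bounds on the dimension of invariant measures of contractive SGD. Tan et al. (2024) document empirical failures of such measures. Tuci et al. (2026), the closest work, estimate the sharpness dimension numerically but prove no bound on its growth with the width. We know of no earlier determination of this growth for deep nonlinear networks.

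**Symmetry in neural networks.** Splitting neurons produces affine families of critical points of the unregularized loss, whose dimension grows with the width (Fukumizu and Amari, 2000; Şimşek et al., 2021; Zhang et al., 2021). Weight decay, which gives us a compact attractor, is strictly convex along these families and destroys them. The invariance of dead and identical neurons is well known. Chen et al. (2023) use it to show that noise can collapse a network, and Yang et al. (2025) use the invariance of identical neurons to study the topology of the set of neurons along one run. We use it to bound the attractor from below.

**Dimension of attractors.** Upper bounds through volume contraction go back to Douady and Oesterlé (1980). Our covering bound follows the smoothing method of Efendiev et al. (2000), with the nuclear norm as the stronger norm. Lower bounds classically come from the unstable manifold of an equilibrium (Babin and Vishik, 1992). Here the only evident equilibrium shared by all minibatches is the origin, which is a sink. We instead combine neuron symmetry with topological shooting in the spirit of Ważewski's method.

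## 3 Preliminaries

**Learning setup.** The dataset consists of $n$ pairs $(x,y)$ with $x\in\mathbb R^p$ and $|x|\le1$. The loss $\ell(f,y)$ is $C^2$ in $f$, with $|\ell(0,y)|,|\ell'|,|\ell''|\le1$. The logistic loss is an example. The activation $\psi$ is $C^2$ and satisfies
$$
\psi(0)=0,\qquad\psi'(0)=1,\qquad|\psi'|,|\psi''|\le1,\qquad H:=\max\{1,\sup|\psi|\}<\infty .
$$

There are $L\ge2$ hidden layers, each indexed by $0,\dots,m-1$. Layers $0$ and $L+1$ have the single index $0$. The weight $W^l_{ij}$ joins index $j$ of layer $l-1$ to index $i$ of layer $l$. It is a scalar, except that $W^1_{i0}\in\mathbb R^p$. Writing $\operatorname{avg}$ for a uniform average, the network $w=(W^1,\dots,W^{L+1})$ computes
$$
h^0_0=x,\qquad z^l_i=\operatorname{avg}_jW^l_{ij}\cdot h^{l-1}_j,\qquad h^l_i=\psi(z^l_i),\qquad f_w(x)=z^{L+1}_0 .
$$
It has $d=(L-1)m^2+(p+1)m$ parameters. Distances, gradients and singular values refer to the Euclidean norm $\|w\|^2=\sum_l\operatorname{avg}_{i,j}|W^l_{ij}|^2$. Put
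$$
\beta^{L+1}_0=1,\qquad\beta^l_j=\psi'(z^l_j)\operatorname{avg}_iW^{l+1}_{ij}\beta^{l+1}_i,\qquad r=-\ell'(f_w(x),y).
$$
One step of SGD on a minibatch $B$, with learning rate $\eta>0$ and weight decay $\kappa\in(0,1]$, is
$$
F_B(w)=\rho w+\eta G_B(w),\qquad G_B(w)^l_{ij}=\operatorname{avg}_{(x,y)\in B}\,r\,\beta^l_i\,h^{l-1}_j,\qquad\rho=1-\eta\kappa .
$$
We always assume $\eta\kappa\le1/2$.

**Example 3.1 (Two parameterizations).** For $\psi=\tanh$, this is the update rule of the maximal-update scaling (Yang and Hu, 2021). For $\psi(z)=\sqrt m\tanh(z/\sqrt m)$, it is plain SGD on a standard tanh network with weights $W^1/\sqrt m,\ W^2/m,\dots,W^L/m,\ W^{L+1}/\sqrt m$, and $\|w\|$ is the usual norm of those weights.

A hidden neuron is *dead* if its incoming and outgoing weights vanish. Two neurons of a layer are *clones* if their incoming weights agree and their outgoing weights agree. A dead neuron has $h=\beta=0$, and clones have equal $h$ and $\beta$. Hence every $F_B$ preserves both properties.

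**Random attractors.** Let $\mathfrak B$ be a finite family of minibatches. Give $\Omega=\mathfrak B^{\mathbb Z}$ the uniform product measure and the left shift $\theta$, and set $\phi(t,\omega,\cdot)=F_{\omega_{t-1}}\circ\dots\circ F_{\omega_0}$. Define, from the top layer down,
$$
R_l=\frac{2H}{\kappa}\prod_{k>l}R_k,\qquad K=\{w:|W^l_{ij}|\le R_l\text{ for all }l,i,j\}.
$$
If the layers above $l$ obey their bounds, then $|G_B(w)^l_{ij}|\le\kappa R_l/2$. The excess of $|W^l_{ij}|$ over $R_l/2$ then shrinks by a factor $\rho$ at each step. So $F_B(K)\subset K$, and $K$ absorbs every bounded set uniformly in $\omega$. The pullback attractor (Crauel et al., 1997) is therefore the decreasing intersection
$$
\mathcal A(\omega)=\bigcap_{T\ge0}K_T(\omega),\qquad K_T(\omega)=\phi(T,\theta^{-T}\omega,K).
$$

**Dimensions.** Let $\mathcal N(X,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $X$, and let $\dim_{\mathrm H}$ be Hausdorff dimension. Following Tuci et al. (2026), put
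$$
\lambda_k=\mathbb E\sup_{w\in\mathcal A(\omega)}\log\sigma_k\big(D\phi(1,\omega,w)\big),\qquad j^*=\max\{0\le j\le d:\lambda_1+\dots+\lambda_j\ge0\},
$$
where $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. The sharpness dimension is $j^*+(\lambda_1+\dots+\lambda_{j^*})/|\lambda_{j^*+1}|$, or $j^*$ if $j^*\in\{0,d\}$. We use only that $j^*\le\dim_{\mathrm S}\mathcal A\le j^*+1$.

## 4 Theoretical Results

**The lower bound.** Let $g_B=\operatorname{avg}_{(x,y)\in B}[-\ell'(0,y)x]$ be the input–label correlation of a minibatch.

**Assumption 4.1 (Coherence).** There is $\gamma\in(0,1]$ with $\langle g_B,g_{B'}\rangle\ge\gamma$ for all $B,B'\in\mathfrak B$.

For full-batch gradient descent, this asks only that one vector be nonzero. Corollary 4.7 verifies it for a partition of i.i.d. data into minibatches of logarithmic size.

Some assumption is needed. Since $L\ge2$, we have $DF_B(0)=\rho I$, so small balls around zero are forward invariant. If one minibatch contains only zero inputs, its map is $w\mapsto\rho w$. Long runs of that minibatch then give $\mathcal A(\omega)=\{0\}$ almost surely.

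**Theorem 4.2 (One dimension per neuron).** *Fix $\alpha\in(0,1)$. There is $c>0$, depending only on $L,\gamma,\alpha$, such that the following holds under Assumption 4.1 whenever $\kappa(1+\eta)\le c$. Put*
$$
Q=L\lfloor(1-\alpha)m\rfloor+1,\qquad\delta_0=c\,(1+\eta)^{-1/(L-1)}.
$$

*(i) For every $m$, every $\omega$ and every $\delta>0$,*
$$
\dim_{\mathrm H}\mathcal A(\omega)\ge Q,\qquad\dim_{\mathrm S}\mathcal A\ge Q,\qquad\mathcal N(\mathcal A(\omega),\delta)\ge(\delta_0/\delta)^Q .
$$

*(ii) Moreover,*
$$
\dim_{\mathrm S}\mathcal A\ge\min\Big\{(L-1)m(m-1),\ \Big\lfloor\frac{c\,(m-1)}{\kappa(1+\eta)}\Big\rfloor\Big\}.
$$

The learning rate is never compared with the curvature, so the theorem applies on both sides of the stability threshold. The constants do not depend on $\psi$, so it covers both parameterizations of Example 3.1. By part (ii), the sharpness dimension is nearly the full number of hidden-to-hidden weights until $m$ reaches order $1/(\kappa(1+\eta))$.

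*Proof sketch.* In each layer, a fraction $\alpha$ of the neurons form a core of clones, and every other neuron interpolates between a dead neuron and a core neuron. One more parameter sets the overall amplitude. An invariant cone shows that the layers stay balanced while the amplitude is small. The Poincaré–Miranda theorem then prescribes, at any time $T$, both the amplitude and the size of each neuron relative to its core. See Appendices B.1–B.3.

**The upper bound.** The next theorem needs no assumption on the minibatches.

**Theorem 4.3 (Linear growth in the width).** *There is $C=C(L,\kappa,H)$ such that, for every $\omega$ and $0<\delta\le1/2$,*
$$
\dim_{\mathrm S}\mathcal A\le C(m+p),\qquad\log\mathcal N(\mathcal A(\omega),\delta)\le C(m+p)\log(1/\delta).
$$

*Proof sketch.* The gradient is Lipschitz from the Frobenius norm into the nuclear norm, and the nuclear ball has squared Gaussian width $O(m+p)$. See Appendix B.4.

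For $\psi=\tanh$ in the setting of Theorem 4.2, the Hausdorff, box and sharpness dimensions are thus all $\Theta(m)=\Theta(\sqrt d)$ as $m\to\infty$. The constant in the Hausdorff lower bound is also optimal.

**Proposition 4.4 (Optimality of the constant).** *Let $\psi=\tanh$, and let $\ell$ be convex and analytic in $f$. For full-batch gradient descent with $\eta\le\eta_0(L,\kappa)$, we have $\dim_{\mathrm H}\mathcal A\le nLm$.*

With the logistic loss, one nonzero input, and small $\kappa$ and $\eta$, this gives $Q\le\dim_{\mathrm H}\mathcal A\le Lm$. By Theorem 4.2(ii), the sharpness dimension of wide networks then exceeds the Hausdorff dimension by a factor of order at least $1/\kappa$. A sharper notion of dimension can therefore improve the dependence on weight decay, although it cannot improve the order in the width.

**Trained networks.** The networks found in Theorem 4.2 have small weights. One might hope that the well-trained part of the attractor is much smaller. The next result rules this out whenever a narrow network trains robustly. It needs neither coherence nor small weight decay. Write $\|w\|_\infty=\max|W^l_{ij}|$.

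**Assumption 4.5 (Trapping region).** There are $\varepsilon>0$ and a nonempty set $\mathcal U\not\ni0$ of networks of some width $m_0$ such that $F_B(v)+e\in\mathcal U$ whenever $v\in\mathcal U$, $B\in\mathfrak B$ and $\|e\|_\infty\le\varepsilon$.

Any nonempty compact set that omits zero and is mapped into its interior by every $F_B$ qualifies. The dynamics inside it may be convergent, periodic or chaotic.

**Theorem 4.6 (Dimension near a trapping region).** *Fix $\psi$, suppose Assumption 4.5 holds, and let $\nu>0$. Define*
$$
\mathcal A^\nu(\omega)=\Big\{w\in\mathcal A(\omega):\inf_{v\in\mathcal U}\sup_{|x|\le1}|f_w(x)-f_v(x)|\le\nu\Big\}.
$$
*There is $c>0$ such that, for all large $m$, every $\omega$ and every $\delta>0$,*
$$
\dim_{\mathrm H}\mathcal A^\nu(\omega)\ge cm,\qquad\dim_{\mathrm S}\mathcal A\ge cm,\qquad\mathcal N(\mathcal A^\nu(\omega),\delta)\ge(c/\delta)^{cm}.
$$

**Generalization bounds.** Let $\mathcal G(X)$ be the supremum over $w\in X$ of the population risk minus the empirical risk.

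**Corollary 4.7 (The limit of covering the attractor).** *Let $\psi=\tanh$ and $\zeta\in(0,1)$. Draw the data i.i.d. from any distribution with $g=\mathbb E[-\ell'(0,y)x]\ne0$. Let $\mathfrak B$ be a fixed partition of the sample into minibatches of size at least $200|g|^{-2}\log(4n/\zeta)$. Take $c,\delta_0$ from Theorem 4.2 with $\alpha=1/2$ and $\gamma=|g|^2/2$, and assume $\kappa(1+\eta)\le c$. With probability at least $1-\zeta$, for all $m$ and $\omega$,*
$$
\mathcal G(\mathcal A(\omega))\le C(L,\kappa)\sqrt{\frac{\log(2/\zeta)}{n}},
$$
*whereas $\dim_{\mathrm S}\mathcal A\ge m$ and*
$$
\inf_{\delta>0}\Big\{\delta+\sqrt{\frac{\log\mathcal N(\mathcal A(\omega),\delta)}{n}}\Big\}\ge\min\Big\{\frac{\delta_0}{e},\sqrt{\frac mn}\Big\}.
$$

Up to constants and further nonnegative terms, the expression being minimized is the covering bound from which Tuci et al. (2026) derive their theorem. For a loss with range $[0,\ell_{\max}]$, their dimension term is $4\ell_{\max}\sqrt{\dim_{\mathrm S}\mathcal A\log(1/\delta)/n}$. Once $m\ge n/16$, this is at least the trivial bound $\ell_{\max}$ for every $\delta\le1/e$.

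**Remark 4.8 (Multi-step exponents and bounded distortion).** Lemma B.1 also shows that the maximal $Q$-volume growth rate over any number of steps is nonnegative. Multi-step exponents therefore obey the same lower bound $Q$. At $0\in\mathcal A(\omega)$, the rate is $Q\log\rho<0$. The bounded distortion assumption of Tuci et al. requires these rates to agree, so it fails for the networks in Theorems 4.2 and 4.6. We do not use their theorem, and our lower bounds constrain any extension of it to weaker assumptions.

## 5 Conclusion

In the maximal-update scaling, the attractor of a deep network trained with weight decay is much smaller than parameter space: its dimension is $O(\sqrt d)$. Under either of our assumptions, neuron symmetry makes this order exact. Covering the attractor in parameter space can thus replace the number of weights by the number of neurons, and can go no further.

**Limitations & future work.** We treat bias-free fully connected networks with scalar output. The constants are not optimized, and the upper bound is uniform in the width only when $H$ is fixed. Our results concern the full pullback attractor studied by Tuci et al. The limit set of a typical single run can be much smaller, and so can finite-scale covering numbers in function space. Both remain possible routes to width-independent bounds.

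## Appendix A: Theoretical Background

We use the following published results.

**Poincaré–Miranda** (Kulpa, 1997). A continuous map $\Phi:[0,1]^Q\to\mathbb R^Q$ has a zero if, for every $i$, $\Phi_i\le0$ on $\{s_i=0\}$ and $\Phi_i\ge0$ on $\{s_i=1\}$.

**Gaussian estimates** (Vershynin, 2018, Chapter 7). A standard Gaussian matrix with at most $N$ rows and columns has expected squared operator norm at most $CN$. If $X$ is a standard Gaussian vector, a compact set $\mathcal E$ can be covered by $\exp\big(C\epsilon^{-2}(\mathbb E\sup_{u\in\mathcal E}\langle X,u\rangle)^2\big)$ balls of radius $\epsilon$ (Sudakov's inequality).

**Vector Hoeffding inequality** (Pinelis, 1994). The mean of $b$ independent centered Euclidean vectors of norm at most $2$ has norm greater than $t$ with probability at most $2e^{-bt^2/8}$.

**Analytic descent** (Absil et al., 2005, Theorem 3.2). Let $V$ be analytic and $a>0$. A bounded sequence converges if, for all $t$,
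$$
V(w_t)-V(w_{t+1})\ge a\|\nabla V(w_t)\|\,\|w_{t+1}-w_t\|,
$$
and $V(w_t)=V(w_{t+1})$ implies $w_t=w_{t+1}$.

**Center-unstable manifolds** (Shub, 1987, Theorem III.7). A fixed point of a smooth local diffeomorphism has a neighborhood such that all backward orbits remaining in it lie on one $C^1$ disc. The dimension of the disc is the number of Jacobian eigenvalues of modulus at least one.

## Appendix B: Omitted Proofs

### B.1 From cubes to dimension

For a linear map $J$, write $\|J\|_Q=\sigma_1(J)\cdots\sigma_Q(J)$. This quantity is submultiplicative.

**Lemma B.1.** *Let $Z\subset K$ be closed, let $\iota:[0,1]^Q\to K$ be smooth, and let $\Pi:K\to\mathbb R^Q$ be $\Lambda\sqrt Q$-Lipschitz. Suppose that, for every $T\ge1$ and every $\omega$,*
$$
\Pi\big(Z\cap\phi(T,\omega,\iota([0,1]^Q))\big)\supset[0,1]^Q. \tag{1}
$$
*Then for every $\omega$ we have $\Pi(Z\cap\mathcal A(\omega))\supset[0,1]^Q$, and*
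$$
\dim_{\mathrm H}(Z\cap\mathcal A(\omega))\ge Q,\qquad\mathcal N(Z\cap\mathcal A(\omega),\delta)\ge(5\Lambda\delta)^{-Q}.
$$
*Moreover, $\mathbb E\sup_{w\in\mathcal A(\omega)}\log\|D\phi(t,\omega,w)\|_Q\ge0$ for every $t\ge1$, and $\dim_{\mathrm S}\mathcal A\ge Q$.*

*Proof.* Fix $\xi\in[0,1]^Q$. By (1) at $\theta^{-T}\omega$, the decreasing compact sets $Z\cap K_T(\omega)\cap\Pi^{-1}(\xi)$ are nonempty. So is their intersection, which proves the inclusion. Lipschitz maps do not increase Hausdorff dimension. A set of diameter $\delta$ is mapped into a ball of radius $\Lambda\sqrt Q\,\delta$, whose volume is at most $(\sqrt{2\pi e}\,\Lambda\delta)^Q\le(5\Lambda\delta)^Q$. This gives the covering bound.

By (1) and the area formula, $\sup_{w\in K}\|D\phi(T,\omega,w)\|_Q$ is bounded below by a positive constant independent of $T$ and $\omega$. Fix $t$ and define the bounded functions
$$
\chi_j(\omega)=\sup_{w\in K_{jt}(\omega)}\log\big(\|D\phi(t,\omega,w)\|_Q+1/j\big).
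$$
For $i\ge j$ we have $\phi(it,\omega,K)\subset K_{jt}(\theta^{it}\omega)$. The chain rule with $T=Nt$ therefore gives
$$
0\le C_j+\sum_{i=j}^{N-1}\chi_j(\theta^{it}\omega),
$$
with $C_j$ independent of $N$ and $\omega$. Taking expectations and letting $N\to\infty$ yields $\mathbb E\chi_j\ge0$. By compactness, $\chi_j$ decreases to $\sup_{\mathcal A(\omega)}\log\|D\phi(t,\omega,\cdot)\|_Q$, and monotone convergence applies. For $t=1$ the limiting expectation is at most $\lambda_1+\dots+\lambda_Q$, so $j^*\ge Q$. ∎

### B.2 An invariant cone of networks

Suppose Assumption 4.1 holds. Fix one of the vectors $g_B$ and call it $g_0$. Define the closed convex cone
$$
\mathcal C=\{u\in\mathbb R^p:\langle u,g_B\rangle\ge\tfrac\gamma2|u|\text{ for all }B\in\mathfrak B\}.
$$
Call a vector $u$ *nonnegative* if $u\in\mathcal C$, and call $[u]=\langle u,g_0\rangle$ its *size*. For a scalar, put $[a]=a$. Since $|g_B|\le1$, the cone contains every vector within $\gamma/4$ of some $g_B$. For $u\in\mathcal C$,
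$$
\tfrac\gamma2[u]\le\langle u,g_B\rangle\le|u|\le\tfrac2\gamma[u]. \tag{2}
$$
Set $\Gamma=4/\gamma$ and $P=\Gamma^3\alpha^{-L}$. We write $X\asymp Y$ if $X$ is nonnegative and $Y/\Gamma\le[X]\le\Gamma Y$.

Fix an integer $0\le q\le(1-\alpha)m$. The first $m-q$ neurons of each hidden layer form its *core*, and the others are *free*. The single indices of layers $0$ and $L+1$ count as core. Let $\tau_l(w)$ be the average of $[W^l_{ij}]$ over core indices $i,j$, and let $\tau(w)=\max_l\tau_l(w)$ be the *amplitude*.

**Definition B.2.** A network is *ordered* if the following hold.

1. Each core consists of clones, and all weights are nonnegative.
2. $\tau_l\le P\tau_k$ for all $k,l$.
3. For each neuron $i$ of each hidden layer $l$, the differences
$$
u_j=W^l_{0j}-W^l_{ij},\qquad a_k=W^{l+1}_{k0}-W^{l+1}_{ki}
$$
are nonnegative and satisfy $[u_j]\le\Gamma^2[u_0]$, $a_k\le\Gamma^2a_0$ and $[u_0]\le Pa_0$.

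The ordered networks form a closed set. In an ordered network, $[W^l_{ij}]\le[W^l_{00}]=\tau_l$.

**Lemma B.3.** *There is $\tau^\circ\in(0,\gamma/2]$, depending only on $L,\gamma,\alpha$, with the following property. Put*
$$
\tau_*=\tau^\circ(1+\eta)^{-1/(L-1)},\qquad c_0=(\tau^\circ/2)^{L-1}P^{-L-1},
$$
*and assume $\kappa(1+\eta)\le c_0/2$. If $w$ is ordered and $\tau(w)\le\tau_*$, then every $F_B(w)$ is ordered. If also $\tau(w)\ge\tau_*/2$, then $\tau(F_B(w))>\tau(w)$.*

*Proof.* Write $\tau=\tau(w)$ and $G=G_B(w)$. Constants in $O(\cdot)$ depend only on $L,\gamma,\alpha$.

**Step 1: Comparison with the linear network.** Define vectors in $\mathcal C$ by $v^1_i=W^1_{i0}$ and $v^l_i=\operatorname{avg}_jW^l_{ij}v^{l-1}_j$. Put
$$
\bar h^0_0=1,\qquad\bar h^l_i=[v^l_i],\qquad\bar\beta^{L+1}_0=1,\qquad\bar\beta^l_j=\operatorname{avg}_iW^{l+1}_{ij}\bar\beta^{l+1}_i .
$$
By conditions 1 and 3,
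$$
0\le\bar h^l_i\le\bar h^l_0\le\tau_1\cdots\tau_l,\qquad0\le\bar\beta^l_i\le\bar\beta^l_0\le\tau_{l+1}\cdots\tau_{L+1}.
$$
The core makes up at least a fraction $\alpha$ of every layer, so
$$
\alpha^L\prod_{k\ne l}\tau_k\le\bar\beta^l_0\,\bar h^{l-1}_0\le\prod_{k\ne l}\tau_k. \tag{3}
$$
We have $\psi(z)=z+O(z^2)$ and $\psi'(z)=1+O(|z|)$, and all weights are nonnegative. Induction over the layers, using (2), gives
$$
z^l_i,\ h^l_i=\langle v^l_i,x\rangle+O(\tau\bar h^l_i),\qquad\beta^l_i=\bar\beta^l_i(1+O(\tau)),\qquad r=-\ell'(0,y)+O(\tau).
$$
For $A\ge0$, $v\in\mathcal C$ and sufficiently small $\tau^\circ$, it follows that
$$
\begin{aligned}
\operatorname{avg}_B\big[rA(1+O(\tau))\,(\langle v,x\rangle+O(\tau[v]))\big]&=A\big(\langle v,g_B\rangle+O(\tau[v])\big)\asymp A[v],\\
\operatorname{avg}_B\big[rA(1+O(\tau))\,x\big]&=A\big(g_B+O(\tau)\big)\asymp A .
\end{aligned} \tag{4}
$$
In particular,
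$$
G^l_{ij}\asymp\bar\beta^l_i\,\bar h^{l-1}_j. \tag{5}
$$

**Step 2: Differences between neurons.** Fix $l,i$ as in condition 3, and put
$$
U=\operatorname{avg}_j[u_j]\bar h^{l-1}_j,\qquad A=\operatorname{avg}_ka_k\bar\beta^{l+1}_k .
$$
Then
$$
\alpha[u_0]\bar h^{l-1}_0\le U\le\Gamma^2[u_0]\bar h^{l-1}_0,\qquad\alpha a_0\bar\beta^{l+1}_0\le A\le\Gamma^2a_0\bar\beta^{l+1}_0. \tag{6}
$$
The vector $v=v^l_0-v^l_i$ lies in $\mathcal C$ and has size $U$. We have
$$
z^l_0-z^l_i=\operatorname{avg}_ju_j\cdot h_j^{l-1}=\langle v,x\rangle+O(\tau U).
$$
By the mean value theorem, $h^l_0-h^l_i$ has the same form. Also,
$$
\begin{aligned}
\beta^l_0-\beta^l_i&=\psi'(z^l_0)\operatorname{avg}_ka_k\beta^{l+1}_k+\big(\psi'(z^l_0)-\psi'(z^l_i)\big)\operatorname{avg}_kW^{l+1}_{ki}\beta^{l+1}_k\\
&=A(1+O(\tau))+O(U\tau\bar\beta^{l+1}_0).
\end{aligned}
$$
By (6) and $[u_0]\le Pa_0$, the last term is $O(\tau A)$. Hence (4) gives
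$$
G^l_{0j}-G^l_{ij}\asymp A\bar h^{l-1}_j,\qquad G^{l+1}_{k0}-G^{l+1}_{ki}\asymp U\bar\beta^{l+1}_k. \tag{7}
$$

**Step 3: Invariance.** Primes denote values after the update. Clones persist, and (5) and (7) preserve all the nonnegativity conditions. Since $\bar h_j^{l-1}\le\bar h_0^{l-1}$ and $\bar\beta_k^{l+1}\le\bar\beta_0^{l+1}$, the increments in (7) obey the two inequalities involving $\Gamma^2$. These inequalities therefore persist too.

For the others we use the following fact. If $X\le PY$, $0\le s\le\rho$, and
$$
X'\le\rho X+sPY,\qquad Y'\ge\rho Y+sX/P,
$$
then $PY'-X'\ge(\rho-s)(PY-X)\ge0$.

- For condition 2 with $k\ne l$, take $X=\tau_l$, $Y=\tau_k$ and $s=\eta\prod_{j\ne k,l}\tau_j$, and use (3) and (5).
- For the last inequality of condition 3, take $X=[u_0]$, $Y=a_0$ and $s=\eta\bar h^{l-1}_0\bar\beta^{l+1}_0$, and use (6) and (7).

In both cases $s\le\eta\tau_*^{L-1}\le1/2\le\rho$. So $F_B(w)$ is ordered.

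**Step 4: Growth.** Every $\tau_k$ is at least $\tau/P$. Applying (3) and (5) to a layer with $\tau_l=\tau$ gives
$$
\tau'\ge\tau\big(1+\eta(\tau^{L-1}P^{-L-1}-\kappa)\big).
$$
If $\tau\ge\tau_*/2$, then $\tau^{L-1}P^{-L-1}\ge c_0/(1+\eta)>\kappa$, so $\tau'>\tau$. ∎

### B.3 Proof of Theorem 4.2

Assume $\kappa(1+\eta)\le c_0/2$. Steps 1–3 hold for any $0\le q\le(1-\alpha)m$, with $Q=Lq+1$.

**Step 1: The initial cube.** A point $s\in[0,1]^Q$ has one coordinate $s_*$, and one coordinate $s^l_i$ for each free neuron. Put $s^l_i=1$ for core indices. Define $\iota(s)$ by
$$
W^1_{i0}=s_*\tau_*s^1_i\,g_0/|g_0|^2,\qquad W^l_{ij}=s_*\tau_*s^l_is^{l-1}_j\quad(l\ge2).
$$
This network lies in $K$ and has all $\tau_l=s_*\tau_*$. It is ordered, because $[u_j],a_k\le[u_0]=a_0=s_*\tau_*(1-s^l_i)$. The free neuron $(l,i)$ is dead if $s^l_i=0$, and is a clone of the core neurons if $s^l_i=1$.

**Step 2: Shooting.** Let $o^l_i(w)$ be the average of $W^{l+1}_{ki}$ over core indices $k$. Fix $T\ge1$, $\omega$ and a target $\xi\in[0,1]^Q$. With $w_t=\phi(t,\omega,\iota(s))$, define the continuous functions
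$$
\Phi_*(s)=\max_{0\le t\le T}\tau(w_t)-\frac{1+\xi_*}2\,\tau_*,\qquad\Phi^l_i(s)=|o^l_i(w_T)|-\xi^l_i\,|\tau_{l+1}(w_T)|.
$$
They have the required signs on the faces of the cube:

- If $s_*=0$, the orbit is zero and $\Phi_*<0$.
- If $s_*=1$, then $\tau(w_0)=\tau_*$ and $\Phi_*\ge0$.
- If $s^l_i=0$, the neuron stays dead and $\Phi^l_i\le0$.
- If $s^l_i=1$, it stays a clone, so $o^l_i(w_T)=\tau_{l+1}(w_T)$ and $\Phi^l_i\ge0$.

These facts hold even for orbits that leave the set of ordered networks. By Poincaré–Miranda, $\Phi$ has a zero.

At this zero, $\tau(w_t)\le\tau_*$ for all $t\le T$, so every $w_t$ is ordered by Lemma B.3. The maximum of $\tau(w_t)$ is at least $\tau_*/2$. It cannot be attained before time $T$, since the next step would increase it. Hence
$$
\tau(w_T)=\frac{1+\xi_*}2\,\tau_*,\qquad\tau_{l+1}(w_T)\ge\frac{\tau_*}{2P},\qquad o^l_i(w_T)=\xi^l_i\,\tau_{l+1}(w_T).
$$

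**Step 3: The observable.** Define
$$
\Pi_*(w)=\frac{2\tau(w)}{\tau_*}-1,\qquad\Pi^l_i(w)=\min\Big\{1,\frac{|o^l_i(w)|}{\max\{\tau_{l+1}(w),\ \tau_*/(2P)\}}\Big\}.
$$
Then $\Pi(w_T)=\xi$, so (1) holds with $Z$ the set of ordered networks in $K$. By Jensen's inequality,
$$
|\tau_l(w)-\tau_l(\tilde w)|\le\frac{\|w-\tilde w\|}{\alpha},\qquad\sum_{l,i}|o^l_i(w)-o^l_i(\tilde w)|^2\le\frac m\alpha\|w-\tilde w\|^2.
$$
Each $\Pi^l_i$ is $(2P/\tau_*)$-Lipschitz in each of $o^l_i$ and $\tau_{l+1}$. So $\Pi$ is $O(\sqrt m/\tau_*)$-Lipschitz. For $q=\lfloor(1-\alpha)m\rfloor$ we have $Q\ge(1-\alpha)m$, and Lemma B.1 applies with $\Lambda=O(1/\tau_*)$. This proves (i).

**Step 4: Part (ii).** We may assume $m\ge2$. Apply Steps 1–3 and Lemma B.1 with $q=0$. Every $\mathcal A(\omega)$ then contains an ordered network $w$ with $\tau(w)=\tau_*$, in which each hidden layer consists of clones. We bound the self-adjoint map $DF_B(w)$ from below on two subspaces.

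First take the perturbations $\Delta^L_{ij}=\Delta^{L+1}_{0i}=b_i$ with $\operatorname{avg}_ib_i=0$, and all other entries zero. They form a space of dimension $m-1$. Normalize $\operatorname{avg}_ib_i^2=1$, so that $\|\Delta\|^2=2$. With $h=h^{L-1}_0$,
$$
f_{w+t\Delta}=\operatorname{avg}_i(\tau_{L+1}+tb_i)\,\psi\big((\tau_L+tb_i)h\big).
$$
At $t=0$, the first derivative vanishes and the second is $2h(1+O(\tau_*))$. Taking $\tau^\circ$ small enough that (4) applies here too, we get
$$
\frac{\langle\Delta,DG_B(w)\Delta\rangle}{\|\Delta\|^2}\ge\frac{\tau_1\cdots\tau_{L-1}}{\Gamma}\ge\frac{\tau_*^{L-1}}{P^L}\ge\frac{c_0}{1+\eta}.
$$
The min–max principle gives
$$
\lambda_{m-1}\ge\log\Big(1+\frac{c_0\eta}{2(1+\eta)}\Big)\ge\frac{c_0\eta}{4(1+\eta)}.
$$

Next take the perturbations of $W^2,\dots,W^L$ whose rows sum to zero. They change no activation, so the quadratic form of $DG_B(w)$ vanishes on them. They form a space of dimension $d_0=(L-1)m(m-1)$. Thus $\lambda_{d_0}\ge\log\rho\ge-2\eta\kappa$.

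Consequently, $\lambda_1+\dots+\lambda_j\ge0$ whenever $j\le d_0$ and $j\le c_0(m-1)/(8\kappa(1+\eta))$. Choosing $c$ small enough completes the proof. ∎

### B.4 Proof of Theorem 4.3

Constants here depend only on $L,\kappa,H$. Measure vectors indexed by a hidden layer with the norm $|v|^2=\operatorname{avg}_iv_i^2$. Let $\mathcal E$ be the convex hull of the parameter vectors that vanish outside one layer and there equal $a\otimes b=(a_ib_j)$, with $|a|,|b|\le1$. It is compact, symmetric and contained in the unit ball.

For a standard Gaussian vector $X$ in parameter space, $\sup_{u\in\mathcal E}\langle X,u\rangle$ is the largest operator norm among $L+1$ standard Gaussian matrices. Hence
$$
\mathbb E\sup_{u\in\mathcal E}\langle X,u\rangle^2\le C(m+p). \tag{8}
$$

**Step 1: Smoothing.** On $K$, all entries of $h^l$ and $\beta^l$ are bounded by $C$. For $w,\tilde w\in K$, Cauchy–Schwarz gives
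$$
\begin{aligned}
|z^l-\tilde z^l|&\le C\big(\|w-\tilde w\|+|h^{l-1}-\tilde h^{l-1}|\big),\\
|\beta^l-\tilde\beta^l|&\le C\big(|z^l-\tilde z^l|+\|w-\tilde w\|+|\beta^{l+1}-\tilde\beta^{l+1}|\big).
\end{aligned}
$$
The second line uses the entrywise bound on $\operatorname{avg}_iW^{l+1}_{ij}\beta_i^{l+1}$. So $h^l$, $\beta^l$ and $r$ are $C$-Lipschitz in $w$. In each layer,
$$
r\beta\otimes h-\tilde r\tilde\beta\otimes\tilde h=(r\beta-\tilde r\tilde\beta)\otimes h+\tilde r\tilde\beta\otimes(h-\tilde h).
$$
Summing over layers and averaging over $B$ gives a constant $M$ with
$$
G_B(w)-G_B(\tilde w)\in M\|w-\tilde w\|\,\mathcal E\qquad(w,\tilde w\in K). \tag{9}
$$

**Step 2: Sharpness dimension.** By (9) and continuity, the self-adjoint map $J=DG_B(w)$ sends the unit ball into $M\mathcal E$ for every $w\in K$. By (8),
$$
\sum_k\sigma_k(J)^2=\mathbb E\|JX\|^2=\mathbb E\sup_{\|u\|\le1}\langle X,Ju\rangle^2\le\Sigma:=CM^2(m+p).
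$$
Thus $\sigma_k(\rho I+\eta J)\le\rho+\eta\sqrt{\Sigma/k}$, and $\lambda_k\le\eta(\sqrt{\Sigma/k}-\kappa)$. It follows that $\sum_{k\le j}\lambda_k\le\eta(2\sqrt{\Sigma j}-\kappa j)$, so $j^*\le4\Sigma/\kappa^2$.

**Step 3: Covering numbers.** Put $T=\lceil3/(\eta\kappa)\rceil$, so that $\rho^T<1/16$ and $\eta T\le4/\kappa$. Let $e_t$ be the difference of two orbits in $K$ driven by the same minibatches. By (9), $\|e_t\|\le\exp(4M/\kappa)\|e_0\|$ for $t\le T$. Unrolling the update gives
$$
e_T\in\rho^Te_0+M'\|e_0\|\,\mathcal E,\qquad M'=(4M/\kappa)\exp(4M/\kappa).
$$
By (8) and Sudakov's inequality, $\mathcal E$ is covered by $N_0\le\exp(C(m+p))$ balls of radius $1/(8M')$. The $T$-step image of a subset of $K$ of diameter at most $\delta$ is therefore covered by $N_0$ balls of radius $3\delta/16$, hence by $N_0$ subsets of $K$ of diameter at most $\delta/2$.

Iterating, $K_{jT}(\omega)\supset\mathcal A(\omega)$ is covered by $N_0^j$ sets of diameter at most $2^{-j}\operatorname{diam}K$. Since $\operatorname{diam}K\le C$, the claim follows. ∎

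### B.5 Proof of Proposition 4.4

Let $V$ be the empirical risk plus $\frac\kappa2\|w\|^2$, so that $F=\mathrm{id}-\eta\nabla V$. Take $\eta(M+\kappa)\le1/2$, with $M$ from (9). Then $F$ is injective on $K$, and the eigenvalues of $DF$ there lie in $[1/2,3/2]$.

At any $w$, consider the directions $\Delta$ with $\operatorname{avg}_j\Delta^l_{ij}\cdot h^{l-1}_j(x)=0$ for every hidden neuron $(l,i)$ and every training input $x$. They form a subspace of codimension at most $nLm$. Along such a direction, the hidden activations on the data are constant and the outputs are affine. By convexity of $\ell$, the Hessian of $V$ is positive definite on this subspace. So $DF$ has at most $nLm$ eigenvalues that are at least one.

Every $w_0\in\mathcal A$ has a backward orbit in $\mathcal A$, with $F(w_{t+1})=w_t$. The descent lemma and the Lipschitz bound on $\nabla V$ give
$$
V(w_{t+1})-V(w_t)\ge\frac{\|w_{t+1}-w_t\|^2}{2\eta},\qquad\|\nabla V(w_t)\|\le\frac2\eta\|w_{t+1}-w_t\|.
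$$
By the analytic descent theorem applied to $-V$, the backward orbit converges, necessarily to a fixed point.

The fixed points form a compact set. Cover it by finitely many open neighborhoods from the center-unstable manifold theorem. Every backward orbit in $\mathcal A$ eventually lies on one of the corresponding discs, each of dimension at most $nLm$. Hence $\mathcal A$ is contained in countably many smooth images of these discs. ∎

### B.6 Proof of Theorem 4.6

**Step 1: A neuron that survives.** No $v\in\mathcal U$ has its entire first layer dead. Otherwise its orbit would be $\rho^tv$, and eventually an admissible perturbation would put $0$ in $\mathcal U$.

Choose $v\in\mathcal U$ whose set $I$ of dead first-layer neurons is as large as possible, and pick a first-layer neuron $j_0\notin I$. Replacing $v$ by a later iterate, we may assume that it obeys the bounds $R_l$. Consider any sequence
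$$
v_0=v,\qquad v_{t+1}=F_{B_t}(v_t)+e_t,\qquad\|e_t\|_\infty\le\varepsilon/2, \tag{10}
$$
along which the neurons in $I$ stay dead. It remains in $\mathcal U$. For each $t\ge1$, some weight into or out of $j_0$ has modulus above $\varepsilon/2$. If not, setting these weights to zero would give an element of $\mathcal U$ with more dead first-layer neurons.

**Step 2: The initial cube.** Fix a small $a\in(0,1/4]$. For $m\ge m_0/a$, write $m=m_0N+q$ with $am\le q\le2am$. Replace each hidden neuron of $v$ by a group of $N$ clones, keeping the values of the weights. In layers $2,\dots,L$, let the $q$ remaining neurons be dead. In the first layer, give the $i$-th remaining neuron $s_i$ times the incoming and outgoing weights of a member of group $j_0$. This defines $\iota:[0,1]^q\to K$.

Along any orbit $w_t$ from $\iota(s)$, the groups remain clones, and the groups in $I$ remain dead. The weights between groups define a network $v_t$ of width $m_0$. All terms in the forward and backward passes are bounded on $K$, so each average over $m$ neurons differs from the average over groups by at most $Cq/m$. Induction forward and then backward through the layers gives
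$$
\sup_{|x|\le1}|f_{w_t}(x)-f_{v_t}(x)|\le Ca,\qquad\|v_{t+1}-F_{\omega_t}(v_t)\|_\infty\le C\eta a,
$$
with $C=C(L,\kappa,H)$. Choose $a$ so that $Ca\le\nu$ and $C\eta a\le\varepsilon/2$. Then (10) holds. Moreover, $w_t$ lies in the closed set $Z$ of networks in $K$ satisfying the inequality that defines $\mathcal A^\nu$.

**Step 3: The observable.** For a first-layer neuron, let $\vartheta_i$ collect its weights, with $|\vartheta_i|^2=|W^1_{i0}|^2+\operatorname{avg}_k|W^2_{ki}|^2$. Let $\bar\vartheta$ be the mean of these vectors over group $j_0$. Since $N/m\ge1/(2m_0)$, Step 1 gives $|\bar\vartheta(w_t)|\ge\varepsilon_1:=\varepsilon/\sqrt{8m_0}$ for $t\ge1$. For the $q$ remaining first-layer neurons, put
$$
\Pi_i(w)=\min\Big\{1,\frac{|\vartheta_i|}{\max\{|\bar\vartheta|,\varepsilon_1\}}\Big\}.
$$
As in Appendix B.3, $\Pi$ is $\Lambda\sqrt q$-Lipschitz with $\Lambda$ independent of $m$. For $T\ge1$, we have $\Pi_i(w_T)=0$ when $s_i=0$, and $\Pi_i(w_T)=1$ when $s_i=1$. Poincaré–Miranda, applied to $\Pi(w_T)-\xi$ for each $\xi\in[0,1]^q$, gives (1). Lemma B.1 with $Q=q\ge am$ completes the proof. ∎

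### B.7 Proof of Corollary 4.7

By the vector Hoeffding inequality and a union bound, with probability at least $1-\zeta/2$ every minibatch satisfies $|g_B-g|\le|g|/5$. Then $\langle g_B,g_{B'}\rangle\ge|g|^2/2$, and Theorem 4.2 applies with $Q=L\lfloor m/2\rfloor+1\ge m$. So $\dim_{\mathrm S}\mathcal A\ge m$, and $\log\mathcal N(\mathcal A(\omega),\delta)\ge m$ for $\delta\le\delta_0/e$. This proves the lower bounds.

The upper bound is the standard argument of Bartlett and Mendelson (2002). Let $\mathcal F_1=\{\langle u,\cdot\rangle:|u|\le R_1\}$, and let $\mathcal F_{l+1}$ be $R_{l+1}$ times the absolutely convex hull of $\tanh\circ\,\mathcal F_l$. For every width, each $w\in K$ has $f_w\in\mathcal F_{L+1}$.

The Rademacher complexity of $\mathcal F_1$ is at most $R_1/\sqrt n$. By the contraction inequality, passing from $\mathcal F_l$ to $\mathcal F_{l+1}$ multiplies it by at most $2R_{l+1}$. On $\mathcal F_{L+1}$, the loss is $1$-Lipschitz in the prediction and bounded in absolute value by $1+R_{L+1}$. Symmetrization and McDiarmid's inequality give the stated bound on this whole class with probability at least $1-\zeta/2$. ∎
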